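\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}
\usepackage[shortlabels]{enumitem}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newtheorem{Assumption}{Assumption}
\newtheorem{Lemma}{Lemma}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\sH}{\mathscr{H}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\Poi}{Poi}

\begin{document}
\title{The Critical Kernel Degree for Information Privacy with Conditionally Independent Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sun, Tay and He protect a private hypothesis in a sensor network by requiring every kernel detector of it to have a large empirical normalized risk. Their guarantee needs a strictly positive kernel, whose rank is exponential in the number of sensors, while their simulations use the count kernel. We determine which powers of the count kernel give a guarantee that is uniform in the network size, when the sensors are independent given binary public and private hypotheses. The least such power is three for the hinge and logistic losses and nine for the quadratic loss. For the exponential loss there is none. If the sensors are independent given a latent state with $k\geq2$ values, the least power is $3^{k-2}$ for each of the first three losses. Below the critical power, a mapping can satisfy the constraint and reveal the private hypothesis almost perfectly. At the critical power, the total variation leakage is at most a constant times the square root of the risk deficit, and polynomially many training samples give $(\epsilon,\delta)$-information privacy. We also bound the regularization that any fixed kernel can tolerate. For the quadratic loss, the critical power has optimal rank among all fixed kernels, up to a constant factor.
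\end{abstract}

\section{Introduction}

A sensor network built to detect one event may also disclose another. In the model of Sun, Tay and He \cite{STH}, each of $s$ sensors passes its observation through a local privacy mapping and reports the result to a fusion center. The reports should reveal a public hypothesis $H$ and conceal a private hypothesis $G$. The distribution of the observations is unknown, so the mappings are learned from data. A mapping is accepted if no detector in a reproducing kernel Hilbert space (RKHS) predicts $G$ well, as measured by a convex loss.

The fusion center need not use a detector from that space. The privacy theorem of \cite{STH} therefore assumes a strictly positive kernel, whose RKHS contains every function of the reports. The simulations in \cite{STH} use the much smaller count kernel, whose RKHS contains only sums of functions of single reports. The authors point out that their theorem does not cover this kernel, and observe that it still protects $G$ in their experiments.

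We ask how far the kernel assumption can be weakened. Without any structure, $G$ may be the parity of all the reports, which no function of fewer reports detects. We therefore consider conditionally independent sensors, as in the synthetic experiments of \cite{STH}. In this model, moments of order three decide whether the reports are \emph{exactly} independent of $G$. This does not settle whether a nearly maximal risk implies a small leakage in a large network. The answer to that question turns out to depend on the loss.

\subsection{Related Work}

Information privacy was defined in \cite{CF}, and the kernel approach to decentralized detection is due to \cite{NWJ}. Theorem~1 of \cite{STH} combines them with the calibration inequalities of \cite{Zhang}. It allows arbitrary dependence between sensors, but does not quantify the sample size. Its privacy budget involves the probability of the extreme likelihood ratio, which can be exponentially small in $s$. Later work gives a large-sample guarantee for multilayer networks \cite{Multi}, adds local differential privacy \cite{STdata}, and protects a set of hypotheses with known distributions \cite{STrobust}. The simulations of \cite{STdata} again use the count kernel.

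The closest mathematical results compare mixtures through their moments. Chen and Moitra \cite{CM} show that two mixtures of $k$ binary product distributions at total variation distance $\tau$ differ in a moment of order at most $2k$. The guaranteed difference is $\mathrm{poly}(s,1/\tau,2^k)^{-O(k)}$, which vanishes as $s$ grows. Doss, Wu, Yang and Zhou \cite{DWYZ} give a dimension-free comparison for Gaussian location mixtures whose means lie in a bounded ball. Our comparison is dimension-free, is linear in $\tau$, and holds for arbitrary product distributions on finite alphabets. Other recent work studies the total variation distance between two product distributions \cite{AKVZ} and its computation for mixtures with known parameters \cite{FFYZ}.

Several of our tools are borrowed. We use decoupling by random partitions \cite{PG} and symmetrization \cite{MP}. That a small fraction of examples can defeat a convex loss is known from \cite{LS}. Our bound for arbitrary kernels hides a small hard instance among irrelevant coordinates, as in \cite{DKS,CM}, and applies an orthogonality argument of the kind used in \cite{KMS}.

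\subsection{Our Contributions}

\begin{enumerate}
\item For sensors that are independent given $(H,G)$, we find the least power of the count kernel that certifies privacy uniformly in the network size, for all four losses listed in \cite{STH}. It is $3$ for the hinge and logistic losses, $9$ for the quadratic loss, and infinite for the exponential loss. For sensors that are independent given a latent state with $k\geq2$ values, it is $3^{k-2}$ for the first three losses.
\item At each of these finite critical degrees, we prove a privacy guarantee from polynomially many samples. It holds for all feasible mappings at once and does not involve extreme likelihood ratios.
\item We extend the counterexamples to arbitrary kernels fixed in advance. The critical kernel has rank of optimal order among functions of the count kernel and, for the quadratic loss, among all such fixed kernels.
\end{enumerate}

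Section~\ref{sec:model} describes the model, Section~\ref{sec:results} states the results, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\emph{Notations:} For a signed measure $\nu$ on a finite set, $\nu f=\nu(f)=\sum_z\nu(z)f(z)$ and $\|\nu\|_1=\sum_z|\nu(z)|$. We write $x_+=\max\{x,0\}$, $x_-=(-x)_+$ and $[d]=\{1,\ldots,d\}$. Superscripts $t$ index sensors. The constant $C$ may change from line to line.

\section{Problem Formulation and Information Privacy}\label{sec:model}

\subsection{System Model}

The hypotheses $H$ and $G$ take values in $\{-1,1\}$, and both values of $G$ have positive probability. Sensor $t\in[s]$ observes $X^t$ in a finite set $\cX$ and reports $Z^t\in\cZ$, where $q=|\cZ|\geq2$. A privacy mapping is a product channel $Q(z\mid x)=\prod_tQ^t(z^t\mid x^t)$.

Let $\cM_k$ be the class of networks for which there is a latent state $W\in[k]$ such that $X^1,\ldots,X^s$ and $(H,G)$ are mutually independent given $W$. Let $\cC\subset\cM_4$ be the class in which $W=(H,G)$. Both classes contain networks with any number of sensors and any finite alphabets. The sensors need not be identically distributed.

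Let $R^*(Q)$ be the least average of the Type I and Type II errors among all detectors of $G$ based on $Z$. Then
\[
R^*(Q)=\frac{1-\tau(Q)}2,\qquad \tau(Q)=\frac12\|p_{Z\mid G=1}-p_{Z\mid G=-1}\|_1 .
\]
As in \cite{STH}, $Q$ has \emph{$(\epsilon,\delta)$-information privacy} if $p_{G\mid Z}(G\mid Z)/p_G(G)\in[e^{-\epsilon},e^\epsilon]$ with probability at least $1-\delta$.

\subsection{The Privacy Constraint}

The following assumption is in force throughout.

\begin{Assumption}
The loss $\phi:\mathbb{R}\to[0,\infty)$ is convex and differentiable at $0$, with $a=-\phi'(0)>0$.
\end{Assumption}

We call $\phi$ \emph{quadratically bounded} if, for some $K$,
\begin{equation}\label{eq:quad}
\phi(u)\leq\phi(0)-au+Ku^2\quad\text{for all }u.
\end{equation}
The hinge loss $(1-u)_+$, the logistic loss $\log(1+e^{-u})$ and the quadratic loss $(1-u)^2$ have this property. The exponential loss $e^{-u}$ does not.

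Let $\sH$ be the RKHS of a kernel $\kappa$ on $\cZ^s$, and put $Qw(x)=\sum_zQ(z\mid x)w(z)$. Suppose that we have $n$ i.i.d.\ training samples, of which $n_g$ have $G=g$. The constraint of \cite{STH} on the empirical normalized risk is
\begin{equation}\label{eq:constraint}
\inf_{w\in\sH}\Big\{\sum_{g=\pm1}\frac1{2n_g}\sum_{i:g_i=g}\phi\big(g\,Qw(x_i)\big)+\frac\lambda2\|w\|_{\sH}^2\Big\}\geq\theta .
\end{equation}
The corresponding population risk, without regularization, is
\[
R_\phi(w,Q)=\frac12\sum_{g=\pm1}\E\big[\phi\big(g\,Qw(X)\big)\mid G=g\big].
\]

Let $\cP_d$ be the span of the functions that depend on at most $d$ coordinates. It is the RKHS of the $d$th power of the normalized count kernel,
\[
\kappa_d(z,\tilde z)=\Big(\frac1s\sum_{t=1}^s\mathbf 1_{\{z^t=\tilde z^t\}}\Big)^d .
\]
This kernel has the $(sq)^d$ features $s^{-d/2}\prod_{l=1}^d\mathbf 1_{\{z^{t_l}=b_l\}}$, so its rank is at most $(sq)^d$. We say that $f\in\cP_d$ has \emph{size} at most $B$ if it is a sum of functions of at most $d$ coordinates whose supremum norms add up to at most $B$. Expanding each summand in at most $q^d$ features gives
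\begin{equation}\label{eq:size}
\|f\|_{\sH}\leq(sq)^{d/2}B\qquad\text{for }\kappa=\kappa_d .
\end{equation}

\begin{Definition}[Critical degree]
The \emph{risk deficit} of $Q$ is $\Delta_d(Q)=\phi(0)-\inf_{w\in\cP_d}R_\phi(w,Q)$. Degree $d$ \emph{certifies privacy} on a class of networks if there is $\alpha>0$ such that $\Delta_d(Q)\leq\alpha$ implies $R^*(Q)>\alpha$, for every network in the class and every $Q$. The \emph{critical degree} $d^*$ is the least such $d$, and is $\infty$ if there is none.
\end{Definition}

This requirement is deliberately weak, since it only excludes almost perfect detection of $G$. The count kernel and its square already fail to meet it.

\begin{Example}\label{ex:third}
Let $W=j\in\{0,1,2,3\}$ with probability $\binom3j/8$. Let $G=(-1)^W$, and let $H=1$ exactly when $W\geq2$. Given $W=j$, the observations are i.i.d.\ Bernoulli with mean $p_j=(j+1)/5$.

For any $Q$ and any $w\in\cP_2$, the conditional mean of $Qw(X)$ is a polynomial of degree at most two in $j$. Its third difference vanishes, so $Qw(X)$ has the same mean under both values of $G$. By Jensen's inequality, $\Delta_2(Q)=0$ for \emph{every} $Q$. However, if $Z=X$, rounding the average report to the nearest $p_j$ recovers $G$ with error at most $2e^{-s/50}$, by Hoeffding's inequality.
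\end{Example}

\section{Kernels That Certify Privacy}\label{sec:results}

\subsection{The Critical Degree}

Given $W$, the reports have a product distribution. Hence $p_{Z\mid G=1}-p_{Z\mid G=-1}$ has the form
\begin{equation}\label{eq:nu}
\nu=\sum_{i=1}^kc_iP_i,\qquad c_i\in\mathbb{R},\quad P_i\text{ product distributions on }\cZ^s .
\end{equation}
The next two results find a polynomial that detects $\nu$. They assume no separation between the $P_i$ and no lower bound on any probability.

\begin{Proposition}\label{prop:two}
Let $k\geq2$ and $d=3^{k-2}$. There is $C$, depending only on $k$, such that for every $\nu$ as in \eqref{eq:nu}, some $F\in\cP_d$ of size at most $Cs^d$ satisfies
\[
\nu(F)\geq\|\nu\|_1\qquad\text{and}\qquad P_iF^2\leq C\ \text{ for all }i .
\]
\end{Proposition}
\begin{IEEEproof}See Appendix~\ref{app:two}.\end{IEEEproof}

A nonincreasing loss does not penalize large values of the correct sign. For four states, this freedom lowers the degree from nine to three.

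\begin{Proposition}\label{prop:one}
Let $k=4$ and $\eta>0$. There is $C$, depending only on $\eta$, such that for every $\nu$ as in \eqref{eq:nu}, some $F\in\cP_3$ of size at most $Cs^3$ and some $J\subset[4]$ satisfy
\[
S:=\sum_{i\notin J}c_iP_iF\geq\|\nu\|_1,\qquad P_iF^2\leq C\ \text{ for }i\notin J,\qquad \sum_{i\in J}P_i(c_iF)_-\leq\eta S .
\]
\end{Proposition}
\begin{IEEEproof}See Appendix~\ref{app:one}.\end{IEEEproof}

\begin{Theorem}\label{thm:degree}
The critical degree is as follows.
\begin{enumerate}[(i)]
\item On $\cC$, $d^*=3$ if $\phi$ is quadratically bounded, nonincreasing and Lipschitz. This covers the hinge and logistic losses.
\item On $\cC$, $d^*=9$ if $\phi$ is quadratically bounded and not monotone. This covers the quadratic loss.
\item On $\cC$, $d^*=\infty$ for the exponential loss.
\item On $\cM_k$ with $k\geq2$, $d^*=3^{k-2}$ if $\phi$ is quadratically bounded.
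\end{enumerate}
More precisely, for every integer $d<d^*$ and every $\alpha>0$, the class contains a network in which the identity mapping has $\Delta_d\leq\alpha$ and $R^*\leq\alpha$. This network has binary sensors, uniform $G$, and observations of full support given each value of $G$. In cases (i), (ii) and (iv), every network in the class and every $Q$ satisfy
\begin{equation}\label{eq:main}
\tau(Q)\leq C\sqrt{\Delta_{d^*}(Q)},
\end{equation}
where $C$ depends only on $\phi$ and the number of states.
\end{Theorem}
\begin{IEEEproof}See Appendix~\ref{app:degree}.\end{IEEEproof}

The number nine can be understood as follows. Suppose that the sensors rarely fire, so that the number $N$ of firing sensors is nearly Poisson. When $H=-1$, the mean of $N$ is moderate and depends on $G$, so a linear function of $N$ detects $G$. Suppose that in a rare state with $H=1$, the mean is a large number $M$. There $N$ has magnitude $M$, while $1-N/M$ has magnitude $M^{-1/2}$. Keeping the quadratic loss bounded takes two such factors, which gives the cubic $N(1-N/M)^2$. The other state with $H=1$ can have a far larger mean, and the degree triples again.

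\subsection{A Finite-Sample Guarantee}

\begin{Theorem}\label{thm:sample}
Consider case (i), (ii) or (iv) of Theorem~\ref{thm:degree}. Let $d=d^*$, $\kappa=\kappa_d$, $0\leq\lambda\leq(s^3q)^{-d}$, $\theta\leq\phi(0)$ and $\beta\in(0,1)$. Condition on the training labels $g_i$, suppose that $n_1,n_{-1}\geq1$, and put
\[
\xi_n=s^{2d}\sqrt{\frac{(s|\cX|)^d+\log(2/\beta)}{\min\{n_1,n_{-1}\}}} .
\]
With probability at least $1-\beta$, every $Q$ that satisfies \eqref{eq:constraint} has
\[
\tau(Q)\leq\bar\tau:=C\sqrt{\phi(0)-\theta+\xi_n},
\]
and has $\big(\epsilon,\tfrac12\bar\tau\coth(\epsilon/2)\big)$-information privacy for every $\epsilon>0$. Here $C$ depends only on $\phi$ and the number of states.
\end{Theorem}
\begin{IEEEproof}See Appendix~\ref{app:sample}.\end{IEEEproof}

The bound holds for all feasible $Q$ at once. It therefore applies to any feasible output of an optimization algorithm, including a local optimum.

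\subsection{Lower Bounds for Arbitrary Kernels}

We next allow any kernel that is chosen before the distribution of the observations.

\begin{Theorem}\label{thm:kernel}
Consider any case of Theorem~\ref{thm:degree}, an integer $1\leq d\leq d^*$, and $\alpha>0$. There are $c>0$ and $s_0$ with the following property. Let $s\geq s_0$, $q\geq2$ and $\lambda\geq0$, and let $\kappa$ be a positive semidefinite kernel on $\cZ^s$ with $\kappa(z,z)\leq1$. Suppose that one of these conditions holds:
\begin{enumerate}[(a)]
\item $\lambda\geq c^{-1}(sq)^{-d}$;
\item $\phi$ is the quadratic or exponential loss, and $\kappa$ has rank at most $c(sq)^d$;
\item $\kappa$ is a function of the count kernel and has rank less than $\binom sd(q-1)^d$.
\end{enumerate}
Then the class contains a network with $s$ sensors and $\cX=\cZ$ in which the identity mapping $Q$ satisfies
\begin{equation}\label{eq:fail}
R^*(Q)\leq\alpha,\qquad \inf_{w\in\sH}\Big\{R_\phi(w,Q)+\frac\lambda2\|w\|_{\sH}^2\Big\}\geq\phi(0)-\alpha .
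\end{equation}
For this $\lambda$ and any $\theta<\phi(0)-\alpha$, it satisfies \eqref{eq:constraint} with probability tending to one as $n\to\infty$.
\end{Theorem}
\begin{IEEEproof}See Appendix~\ref{app:kernel}.\end{IEEEproof}

Thus, for the quadratic loss on $\cC$, the least rank that gives a uniform guarantee has order $(sq)^9$. Part (a) also covers strictly positive kernels such as the Gaussian kernel. With the logistic loss, they need $\lambda=O((sq)^{-3})$. With the exponential loss, no inverse polynomial value of $\lambda$ is small enough.

\subsection{Extension to an $m$-ary Private Hypothesis}

For $G\in\{0,\ldots,m-1\}$, the method of \cite{STH} imposes one constraint for each pair $(0,g)$. Suppose that $H$ is binary and the sensors are independent given $(H,G)$. Conditioning on $G\in\{0,g\}$ gives a network in $\cC$, so \eqref{eq:main} applies to each pair. Degrees three and nine therefore suffice for the losses in cases (i) and (ii), whatever the value of $m$.

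\section{Conclusions}\label{sec:concl}

For sensors that are independent given the two hypotheses, the strictly positive kernel in \cite{STH} can be replaced by the cube of the count kernel if the loss is hinge or logistic. The quadratic loss needs the ninth power, and no fixed power works for the exponential loss. At every smaller degree, the constraint can accept a mapping that almost completely discloses the private hypothesis.

Some quantitative questions remain. Our constants come from a subsequence argument and are not explicit. The sample size in Theorem~\ref{thm:sample} is not optimized, and the sufficient and necessary values of $\lambda$ differ in the exponent of $s$. For the hinge and logistic losses, we have proved the rank bound only for functions of the count kernel.

\appendices

\section{Proof of Proposition~\ref{prop:two}}\label{app:two}

Call $v$ \emph{additive} if $v(z)=\sum_tv^t(z^t)$. Let $\osc(v)=\max_t(\max v^t-\min v^t)$, and let $\sd_P$ denote standard deviation under $P$. For product distributions $P$ and $P'$, define
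\[
|v|_P=|Pv|+\sd_P(v)+\osc(v),\qquad D(P,P')^2=\sum_t\sum_{z\in\cZ}\Big(\sqrt{P^t(z)}-\sqrt{P'^t(z)}\Big)^2 .
\]
Then $D$ is a metric. We abbreviate $|v|_i=|v|_{P_i}$ and $D_{ij}=D(P_i,P_j)$.

\begin{Lemma}\label{lem:add}
Let $v$ be additive and $D=D(P,P')$.
\begin{enumerate}[(i)]
\item If $|v|_P\leq b$, then $Pe^{|v|}\leq C_b$. Consequently $\|v\|_{L^p(P)}\leq C_p|v|_P$ for $p<\infty$.
\item We have $\sd_{P'}(v)\leq\sd_P(v)+D\osc(v)$ and $|P'v-Pv|\leq2D\sd_P(v)+D^2\osc(v)$. In particular, $|v|_{P'}\leq(1+D)^2|v|_P$.
\end{enumerate}
\end{Lemma}
\begin{IEEEproof}
Put $y^t=v^t-P^tv^t$, so that $|y^t|\leq\osc(v)$. For (i), multiply the inequalities $P^te^{\pm y^t}\leq\exp(e^bP^t(y^t)^2)$. The moment bound follows by homogeneity.

For (ii), regard $y$, $\sqrt P$ and $\sqrt{P'}$ as vectors indexed by $(t,z)$, with entrywise products. Then $\sd_{P'}(v)\leq\|y\sqrt{P'}\|_2\leq\sd_P(v)+D\osc(v)$. Also, $P'v-Pv$ is the inner product of $\sqrt{P'}-\sqrt P$ and $y\sqrt{P'}+y\sqrt P$, to which we apply the Cauchy--Schwarz inequality.
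\end{IEEEproof}

We first treat components that lie within bounded distance of each other.

\begin{Lemma}\label{lem:local}
Let $\nu$ be as in \eqref{eq:nu}, with $k\geq1$ and all $D_{ij}\leq\Gamma$. There is a product $f$ of $k-1$ additive functions, each of norm at most $C$ under every $P_i$, such that
\[
\|\nu\|_1\leq C|\nu(f)|,\qquad |\nu(v_1\cdots v_m)|\leq C_m|\nu(f)|\prod_{l=1}^m|v_l|_1
\]
for all additive $v_1,\ldots,v_m$. The constants depend only on $k$, $\Gamma$ and, in the case of $C_m$, on $m$.
\end{Lemma}
\begin{IEEEproof}
Let $\mu^t=k^{-1}\sum_iP_i^t$, and let $\E$ denote expectation under $\mu=\prod_t\mu^t$. On the support of $\mu^t$, put $u_i^t=P_i^t/\mu^t-1$. Since $(P_i^t-P_j^t)^2\leq2k\mu^t\big(\sqrt{P_i^t}-\sqrt{P_j^t}\big)^2$, we have
\begin{equation}\label{eq:chi}
D(P_i,\mu)^2\leq\sum_t\E(u_i^t)^2\leq2k\Gamma^2 .
\end{equation}
By Lemma~\ref{lem:add}, the norms $|\cdot|_\mu$ and $|\cdot|_i$ are equivalent up to constants.

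For $B\subset[s]$, let $\cA_B$ consist of the functions $\sum_{t\in B}(y^t-\E y^t)$ with $|y^t|\leq1$ and $\sum_t\E(y^t)^2\leq1$. This set is compact, convex and symmetric, and its members satisfy $|y|_\mu\leq3$. Let $\sigma$ be the maximum of $|\nu(y_1\cdots y_j)|$ over $0\leq j<k$, disjoint sets $B_1,\ldots,B_j$, and $y_l\in\cA_{B_l}$. Let $f$ be a maximizing product, padded with factors equal to one. We shall prove that
\begin{equation}\label{eq:weighted}
\sum_ze^{v(z)}|\nu(z)|\leq C\sigma\quad\text{for every additive $v$ with }|v|_1\leq1 .
\end{equation}
The lemma follows by taking $v=0$, and by applying $|v_1\cdots v_m|\leq m!\sum_l(e^{v_l}+e^{-v_l})$ to normalized factors. Fix $v$, and write $v_B=\sum_{t\in B}(v^t-\E v^t)$. By Lemma~\ref{lem:add}, $\E e^{2v_B}\leq C$ for every $B$.

\emph{Step 1: one block.} For $u=\sum_{t\in B}u^t$ with centered summands, let $N_B(u)=\max_{y\in\cA_B}\E[uy]$. The dual of the maximum of two norms is the infimal convolution of their duals. Hence we can write $u^t=u_\circ^t+u_\bullet^t$ with
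\[
\sum_t\E|u_\circ^t|+\Big(\sum_t\E(u_\bullet^t)^2\Big)^{1/2}=N_B(u).
\]
Centering both parts at most doubles the left side. Independence and the bound on $\osc(v)$ give $\E[e^{v_B}|u_\circ^t|]\leq C\E|u_\circ^t|$. Applying the Cauchy--Schwarz inequality to $\sum_tu_\bullet^t$, we obtain
\begin{equation}\label{eq:block}
\E[e^{v_B}|u|]\leq CN_B(u).
\end{equation}

Let $U_i(B)=\sum_{t\in B}u_i^t$. By \eqref{eq:block}, $N_B$ is a norm on the span of $U_1(B),\ldots,U_k(B)$ in $L^1(\mu)$. Auerbach's lemma states that a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Let $(b_r)$ be such a basis. By the bipolar theorem, each coordinate functional has the form $u\mapsto\E[uy_r]$ with $y_r\in\cA_B$. Since $\E[U_i(B)y_r]=P_iy_r$,
\begin{equation}\label{eq:auerbach}
U_i(B)=\sum_r(P_iy_r)\,b_r .
\end{equation}

\emph{Step 2: fewer than $k$ blocks.} Fix a partition $B_1,\ldots,B_d$ of $[s]$, allowing empty blocks. For $S\subset[d]$, put $m_S=\sum_ic_i\prod_{l\in S}U_i(B_l)$. Suppose that $|S|<k$, and substitute \eqref{eq:auerbach} for each block. The blocks are independent under each $P_i$, so $m_S$ is a sum of at most $k^{|S|}$ terms
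\[
\nu\Big(\prod_{l\in S}y_{l,r_l}\Big)\prod_{l\in S}b_{l,r_l}.
\]
Each coefficient has absolute value at most $\sigma$. By \eqref{eq:block} and independence under $\mu$,
\begin{equation}\label{eq:few}
\E\Big[|m_S|\prod_{l\in S}e^{v_{B_l}}\Big]\leq C\sigma\qquad(|S|<k).
\end{equation}

\emph{Step 3: any number of blocks.} If $S$ contains distinct indices $l_1,\ldots,l_k$, then
\[
\prod_{j=1}^k\big(U_i(B_{l_j})-U_j(B_{l_j})\big)=0\quad\text{for every }i\in[k].
\]
Multiply this identity by $c_i$ and by the factors $U_i(B_l)$ for the remaining $l\in S$, and sum over $i$. With $A_l=\max_i|U_i(B_l)|$, we get $|m_S|\leq2^k\max_{S'\subsetneq S}|m_{S'}|\prod_{l\in S\setminus S'}A_l$. By iteration,
\[
|m_{[d]}|\leq2^{kd}\sum_{|S|<k}|m_S|\prod_{l\notin S}A_l .
\]
Let $\rho_l^2=\sum_i\E U_i(B_l)^2$. Then $\E[e^{v_{B_l}}A_l]\leq C\rho_l$, and $\sum_l\rho_l^2\leq2k^2\Gamma^2$ by \eqref{eq:chi}. By the arithmetic--geometric mean inequality, a product of $j\geq1$ of the $\rho_l$ is at most $(2k^2\Gamma^2/j)^{j/2}$. Independence and \eqref{eq:few} now give
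\begin{equation}\label{eq:many}
\E[e^v|m_{[d]}|]\leq\frac{C^d\sigma}{\sqrt{((d-k)_+)!}} .
\end{equation}

\emph{Step 4: decoupling.} On the support of $\mu$,
\[
\frac\nu\mu=\sum_ic_i\prod_t(1+u_i^t)=\nu(1)+\sum_{d=1}^sT_d,\qquad T_d=\sum_ic_i\sum_{|I|=d}\prod_{t\in I}u_i^t .
\]
Assign each sensor independently and uniformly to one of $d$ blocks. The average of $m_{[d]}$ over this partition is $d!\,d^{-d}T_d$. Since $d^d/d!\leq e^d$ and $|\nu(1)|\leq\sigma$, summing \eqref{eq:many} over $d$ proves \eqref{eq:weighted}.
\end{IEEEproof}

\subsection*{Reduction to clusters}

This reduction serves for both propositions. If either fails, there is a sequence of instances whose $n$th member has no suitable $F$ with constant $n$. We obtain a contradiction by constructing $F$ with bounded constants along a subsequence. We may assume that $\nu\neq0$. Asymptotic notation refers to this sequence, and its constants may depend on the sequence. We pass to subsequences without comment. In particular, any two nonnegative quantities $x,y$ that we compare satisfy $x=o(y)$ or $x=\Omega(y)$.

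Each $D_{ij}$ is bounded or tends to infinity. Boundedness is an equivalence relation on $[k]$, whose classes we call \emph{clusters}. For a set $A$, let $\nu_A=\sum_{i\in A}c_iP_i$. For a cluster $A$, let $f_A$ be the product of $|A|-1$ factors given by Lemma~\ref{lem:local}. Put
\[
\sigma_A=|\nu_A(f_A)|,\qquad\sigma=\max_A\sigma_A .
\]
Then $\|\nu\|_1=O(\sigma)$, and $\sigma_{\{i\}}=|c_i|$ for a singleton cluster.

For a product $F=v_1\cdots v_m$ of a bounded number of additive functions, write $[F]_i=\prod_l|v_l|_i$. These quantities are comparable within a cluster. H\"older's inequality and the two lemmas give, for $i$ in a cluster $A$,
\begin{equation}\label{eq:rules}
\|F\|_{L^p(P_i)}=O([F]_i),\qquad \nu_A(F)=O(\sigma_A[F]_i).
\end{equation}
The size of $F$ is at most $s^m[F]_i$, because an additive $v$ has size at most $|P_iv|+s\osc(v)$. By telescoping and \eqref{eq:rules},
\begin{equation}\label{eq:cut}
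\nu_A(f_Av_1\cdots v_m)=\nu_A(f_A)+o(\sigma_A)\quad\text{if all }|v_l-1|_i=o(1).
\end{equation}

For $i$ and $j$ in different clusters, let $y=\sum_t(P_i^t-P_j^t)/(P_i^t+P_j^t)$, with $0/0=0$, and let
\[
T=P_iy-P_jy=\sum_{t,z}\frac{(P_i^t(z)-P_j^t(z))^2}{P_i^t(z)+P_j^t(z)}\geq D_{ij}^2,\qquad \ell_{ij}=\frac{y-P_jy}T .
\]
Then $P_i\ell_{ij}=1$, $P_j\ell_{ij}=0$ and $\ell_{ji}=1-\ell_{ij}$. Also $\sd_{P_j}(y)^2\leq T$ and $\osc(y)\leq2$. Lemma~\ref{lem:add}(ii) gives, for every $l$,
\begin{equation}\label{eq:sep}
|\ell_{ij}|_l=O(x+x^2),\qquad x=\frac{1+D_{jl}}{D_{ij}} .
\end{equation}
In particular, $|\ell_{ij}|_j$ and $|\ell_{ij}-1|_i$ are $O(1/D_{ij})$.

\subsection*{Construction of the polynomial}

If some singleton cluster has $\sigma_A=\Omega(\sigma)$, choose it as $A$. Otherwise, choose a cluster with $\sigma_A=\sigma$. Relabel one member of $A$ as $0$. Relabel the $r=k-|A|$ indices outside $A$ as $1,\ldots,r$, so that $D_l=D_{0l}$ is nondecreasing. By \eqref{eq:sep},
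\[
|\ell_{0j}|_l=\begin{cases}O(1),&l<j,\\O(1/D_l),&l=j,\\O(D_l^2/D_j^2),&l>j.\end{cases}
\]
Let $F=f_A\prod_{j=1}^r\ell_{0j}^{m_j}$, with exponents chosen below. Then $[F]_0=O(1)$, and $|\nu_A(F)|=\Omega(\sigma)$ by \eqref{eq:cut}.

Suppose that $m_0=|A|-1\geq1$. Take $m_l=2\cdot3^{l-1}m_0$, so that $m_l=2\sum_{j=0}^{l-1}m_j$. Lemma~\ref{lem:add}(ii) gives $[f_A]_l=O(D_l^{2m_0})$, and therefore
\begin{equation}\label{eq:triple}
[F]_l=O\Big(\prod_{j=1}^{l-1}D_j^{-2m_j}\Big).
\end{equation}
This is $O(1)$ for $l=1$ and $o(1)$ for $l\geq2$. By \eqref{eq:rules}, every cluster that contains an index $l\geq2$ contributes $o(\sigma)$ to $\nu(F)$. The only other possible cluster outside $A$ is the singleton $\{1\}$, and $c_1=o(\sigma)$ in that case by the choice of $A$. The degree of $F$ is at most $(|A|-1)3^{k-|A|}\leq3^{k-2}$.

Suppose instead that $|A|=1$. Take $m_1=1$, and $m_l=2\cdot3^{l-2}$ for $l\geq2$. Then $[F]_1=O(1/D_1)$, and \eqref{eq:triple} holds for $l\geq2$. Every other cluster again contributes $o(\sigma)$, and the degree is at most $3^{k-2}$.

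In both cases, all $[F]_i$ are bounded and $|\nu(F)|=\Omega(\sigma)$. A bounded multiple of $F$ has the required properties, and the proof is complete.

\section{Proof of Proposition~\ref{prop:one}}\label{app:one}

We use the reduction and notation of Appendix~\ref{app:two}. Let $g_i$ be the sign of $c_i$, with $g_i=1$ if $c_i=0$. It suffices to find a cubic $F$ of size $O(s^3)$ and a set $J$ such that
\begin{enumerate}[(P1)]
\item $\sum_{i\notin J}c_iP_iF=\Omega(\sigma)$, and $P_iF^2=O(1)$ for $i\notin J$;
\item $c_i=o(\sigma)$ and $P_i(g_iF)_-=O(1)$ for $i\in J$.
\end{enumerate}
If $J$ is empty, we may change the sign of $F$. Each $F$ below is a sum of at most three products with $[\,\cdot\,]_1=O(1)$, so the size bound holds. We take $J=\emptyset$ unless stated otherwise.

\emph{Case 1: one cluster $A$.} Take $F=f_A$.

\emph{Case 2: two clusters $A=\{1,2\}$ and $B=\{3,4\}$.} Assume that $\sigma_A=\sigma$, and let $D=D_{13}$. Both $|f_A|_3$ and $|f_B|_1$ are $O(D^2)$. The product $F=f_A\ell_{13}^2$ has $[F]_3=O(|f_A|_3/D^2)$. By \eqref{eq:rules} and \eqref{eq:cut}, it works if $\sigma_B=o(\sigma)$ or $|f_A|_3=o(D^2)$.

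Otherwise, $\sigma_B=\Omega(\sigma)$ and $|f_A|_3=\Omega(D^2)$. Since $\sd_{P_3}(f_A)+\osc(f_A)=O(D)$, we have $|P_3f_A|=\Omega(D^2)$. The function $v=f_A/P_3f_A$ then satisfies $|v|_1=O(D^{-2})$ and $|v-1|_3=O(1/D)$. Hence $F=f_Bv^2$ has $[F]_1=O(D^{-2})$ and $|\nu_B(F)|=\Omega(\sigma)$, as required.

In the remaining cases, label the indices so that $D_{12}$ is the smallest distance, $|c_1|\geq|c_2|$, and $D_{13}\leq D_{14}$. Then $\{4\}$ is a cluster, and either $\{3\}$ or $\{1,2,3\}$ is a cluster. Put $D=D_{14}$ and $b=D_{34}$. Both tend to infinity, and all distances are $O(D)$.

\emph{Case 3: $\{3\}$ is a cluster, and $c_3,c_4=o(\sigma)$.} There is an additive $f$ with $|f|_1,|f|_2=O(1)$ and $\nu_{\{1,2\}}(f)=\Omega(\sigma)$. We take $f=\pm f_{\{1,2\}}$ if $\{1,2\}$ is a cluster, and $f=\pm\ell_{12}$ otherwise. Let $J=\{3,4\}$ and
\[
v=g_3+2g_4\ell_{43},\qquad F=fM+\rho f^2v,
\]
where $M$ and $\rho>0$ are chosen as follows.

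If $D_{13}=o(D)$, then $b\sim D$, and $|v|_1,|v|_2=O(1)$. Take $M=1$, and let $\rho$ be a sufficiently small constant. Since $\nu_{\{1,2\}}(f^2v)=O(\sigma)$, (P1) holds.

If $D_{13}=\Omega(D)$, take $M=\ell_{13}\ell_{14}$ and $\rho=b^2/D^4$. For $i=1,2$, \eqref{eq:sep} gives $[M]_i=O(1)$ and $|v|_i=O(D^2/b^2)$, so that $\rho[f^2v]_i=O(D^{-2})$. Moreover, $\nu_{\{1,2\}}(fM)=\nu_{\{1,2\}}(f)+o(\sigma)$. This follows from \eqref{eq:cut}, together with $|f|_2=o(1)$ when $\{1,2\}$ is not a cluster. Thus (P1) holds again.

Now let $i\in J$. With either choice, $[M]_i=O(\sqrt\rho)$ and $\rho D^4=O(b^4)$. We have $g_iP_iv\geq1$ and $|f|_i=O(D^2)$, and the function $y=v-P_iv$ has $|y|_i=O(1/b)$. Using $(|y|-\frac12)_+\leq|2y|^5$, we get
\[
g_iF\geq-|fM|+\rho f^2(1-|y|)\geq-\frac{M^2}{2\rho}-\rho f^2|2y|^5 .
\]
By \eqref{eq:rules}, $P_i(g_iF)_-=O(1)+O(\rho D^4b^{-5})=O(1)$, which proves (P2).

\emph{Case 4: Case 3 does not hold, and $D_{13}=o(D)$.} Here $|\ell_{43}|_i=o(1)$ for $i\leq3$, and $|\ell_{43}-1|_4=O(1/D)$. If $|c_4|=\Omega(\sigma)$, take $F=\ell_{43}$.

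Otherwise, $c_4=o(\sigma)$. There are then additive $v_1,v_2$, with bounded norms at the indices $1,2,3$, such that $\nu_{\{1,2,3\}}(v_1v_2)=\Omega(\sigma)$. If $\{1,2,3\}$ is a cluster, use $\pm f_{\{1,2,3\}}$. If not, $|c_3|=\Omega(\sigma)$, and we use $\pm\ell_{31}\ell_{32}$. Its factors have bounded norms at these indices because $D_{12}$ is the smallest distance, and $[\ell_{31}\ell_{32}]_i=o(1)$ for $i=1,2$. Take $J=\{4\}$ and
\[
F=v_1v_2+g_4(v_1^2+v_2^2)\ell_{43}.
\]
The second term contributes $o(\sigma)$ to $\nu_{\{1,2,3\}}(F)$, so (P1) holds. Also,
\[
(g_4F)_-\leq(v_1^2+v_2^2)(\tfrac12-\ell_{43})_+\leq(v_1^2+v_2^2)\,|2(\ell_{43}-1)|^5 .
\]
Its mean under $P_4$ is $O(D^4D^{-5})$, which proves (P2).

\emph{Case 5: Case 3 does not hold, and $D_{13}=\Omega(D)$.} All distances between $\{1,2\}$ and $\{3,4\}$ have order $D$, since $D_{1j}\leq D_{12}+D_{2j}\leq2D_{2j}$ for $j=3,4$. Exchanging $3$ and $4$ if necessary, we have $|c_3|=\Omega(\sigma)$. Take $F=\ell_{34}\ell_{31}\ell_{32}$. Then $P_3F=1+o(1)$, $[F]_3=O(1)$ and $[F]_4=O(1/b)$. For $i=1,2$,
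\[
[F]_i=O\Big(\frac{D^2}{b^2}\cdot\frac1D\cdot\frac{1+D_{12}}D\Big)=O(1/b).
\]
Hence (P1) holds, and the proof is complete.

\section{Proof of Theorem~\ref{thm:degree}}\label{app:degree}

\subsection*{Upper bounds}

Let $P_i$ be the law of $Z$ given $W=i$, chosen as any product law if that state has probability zero. Let $c_i=p_{W\mid G}(i\mid1)-p_{W\mid G}(i\mid-1)$, so that $\|\nu\|_1=2\tau(Q)$. By Jensen's inequality,
\[
R_\phi(w,Q)\leq\frac12\sum_g\E[\phi(gw(Z))\mid G=g].
\]
In cases (ii) and (iv), take $F$ from Proposition~\ref{prop:two}. Then \eqref{eq:quad} gives
\begin{equation}\label{eq:descent}
R_\phi(hF,Q)\leq\phi(0)-\tfrac12ah\,\tau(Q)+Ch^2\qquad\text{for all }h\geq0 .
\end{equation}

In case (i), let $\Lambda$ be the Lipschitz constant of $\phi$, and use Proposition~\ref{prop:one} with $\eta=a/(2\Lambda)$. Since $W$ determines $G$, the Jensen bound for $w=hF$ equals $\frac12\sum_i|c_i|P_i\phi(g_ihF)$, where $g_i$ is the sign of $c_i$. Apply \eqref{eq:quad} for $i\notin J$, and $\phi(u)\leq\phi(0)+\Lambda u_-$ for $i\in J$. The result is at most $\phi(0)-ahS/4+Ch^2$, so \eqref{eq:descent} holds again. Minimizing over $h$ proves \eqref{eq:main}.

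\subsection*{Lower bounds}

Example~\ref{ex:third} proves the lower bound in case (i). In the other cases, we use $L$ binary sensors that are i.i.d.\ given $W$, a uniform $G$, and the identity mapping. We need only consider detectors with risk at most $\phi(0)$. Averaging a detector over permutations of the sensors does not increase its risk. A symmetric member of $\cP_d$ is a polynomial $f$ of degree at most $d$ in the number $N$ of ones, so we restrict attention to these.

\emph{Case (iii).} In Example~\ref{ex:third}, replace $p_j$ by $1/2+jA/\sqrt L$, where $A$ is fixed and $L\to\infty$. Given $W=j$, the variable $Y=(N-L/2)/\sqrt L$ has mean $jA$ and variance at most $1/4$. By Chebyshev's inequality, $R^*\leq1/A^2$.

For large $L$, each value of $N$ has probability at least $4^{-L}$ under both values of $G$. An exponential risk of at most one therefore forces $|f|=O(L)$ on $\{0,\ldots,L\}$. By Lagrange interpolation at $d+1$ nearly equally spaced points, $y\mapsto f(L/2+Ly)/L$ has bounded coefficients. Thus the coefficient of $Y^j$ in $f(N)$ is $O(L^{1-j/2})$.

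The first two moments of $Y$ agree under the two values of $G$, and each higher moment is bounded. Hence the two conditional means of $f(N)$ differ by $O(L^{-1/2})$. Jensen's inequality gives $\Delta_d=O(L^{-1/2})$. Choosing $A$ and then $L$ large proves the claim for every $d$.

The remaining cases use the following lemma.

\begin{Lemma}\label{lem:poisson}
For every integer $r\geq0$ and all $B,\zeta>0$, there are $M_1,\ldots,M_r>0$ with the following property. If $\deg f<3^r$ and $\E|f(\Poi(M))|\leq B$ for all $M\in\{1,M_1,\ldots,M_r\}$, then every nonconstant coefficient of $f$ has absolute value at most $\zeta$.
\end{Lemma}
\begin{IEEEproof}
The case $r=0$ is trivial. For $r\geq1$, put $m=3^{r-1}$, and choose $M_1,\ldots,M_{r-1}$ by induction for the parameters $2B$ and $\zeta$. Let $M=M_r$ be large. The constants below depend only on $r$ and $B$.

On polynomials of degree less than $3m$, the map $f\mapsto\E|f(\Poi(1))|$ is a norm. Hence $f^{(j)}(0)=O(1)$. The variable $(\Poi(M)-M)/\sqrt M$ converges to a standard normal variable, with all moments. The associated $L^1$ norms on this finite-dimensional space therefore converge uniformly on its unit sphere. It follows that $f^{(j)}(M)=O(M^{-j/2})$.

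The polynomial $p(y)=f(My)$ thus satisfies
\[
p^{(j)}(0)=O(M^{m-1})\quad(0\leq j<m),\qquad p^{(j)}(1)=O(M^{m-1/2})\quad(0\leq j<2m).
\]
By Hermite interpolation, these $3m$ values determine $p$ through a fixed linear map. All coefficients of $p$ are therefore $O(M^{m-1/2})$. So the coefficients of $f$ of degree at least $m$ are $O(M^{-1/2})$.

For large $M$, these coefficients are at most $\zeta$ in absolute value, and the polynomial that they form has $L^1$ norm at most $B$ under each of the earlier Poisson laws. The rest of $f$ has degree less than $3^{r-1}$ and norms at most $2B$. The induction hypothesis applies to it.
\end{IEEEproof}

\emph{Cases (ii) and (iv).} Put $k=4$ in case (ii), and let $r=k-2$. In states $1,\ldots,k$, let $N$ be binomial with means $1,A,M_1,\ldots,M_r$, respectively. Fix a small $\eta>0$. Given $G=1$, the state is $1$ with probability $1-\eta$. Given $G=-1$, it is $2$ with probability $1-\eta$. Set $H=-1$ on these branches and $H=1$ on the remaining branch, where the state is chosen as follows.
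\begin{itemize}
\item In case (ii), it is $3$ if $G=1$, and $4$ if $G=-1$. This network lies in $\cC$. Since $\phi$ is convex and not monotone, $\phi(u)\geq|u|/C-C$.
\item In case (iv), it is uniform on $[k]$, so every state occurs with both values of $G$. We have $\phi(u)+\phi(-u)\geq a|u|$.
\end{itemize}
In either case, a risk of at most $\phi(0)$ implies $P_i|f(N)|\leq B$ for all $i$, where $B$ depends only on $\phi$, $k$ and $\eta$. Discarding the branch $H=1$ and using convexity, we also have
\begin{equation}\label{eq:jensen}
R_\phi(f,Q)\geq(1-\eta)\Big(\phi(0)-\frac a2\,|P_1f(N)-P_2f(N)|\Big).
\end{equation}

Choose $A$ so that some test between $\Poi(1)$ and $\Poi(A)$ has both errors below $\eta$. Choose $\zeta$ so that $\zeta\sum_{1\leq j<3^r}\big(\E\Poi(1)^j+\E\Poi(A)^j\big)<\eta$. Take $M_1,\ldots,M_r$ from Lemma~\ref{lem:poisson} for $2B$ and $\zeta$. Finally, let $L$ be large.

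The binomial laws converge to the Poisson laws, with all moments. For large $L$, every $f$ of degree less than $3^r$ and risk at most $\phi(0)$ therefore has Poisson $L^1$ norms at most $2B$. Its nonconstant coefficients are then at most $\zeta$ in absolute value, and $|P_1f(N)-P_2f(N)|\leq\eta$. By \eqref{eq:jensen}, $\Delta_{3^r-1}\leq\eta(\phi(0)+a/2)$, while $R^*\leq2\eta$. Since $\eta$ is arbitrary, the proof is complete.

\section{Proof of Theorem~\ref{thm:sample}}\label{app:sample}

Fix $Q$, and take $F$ as in \eqref{eq:descent}. By \eqref{eq:size} and the bound on $\lambda$, we have $\lambda\|hF\|_{\sH}^2\leq Ch^2$. Let $h$ be a small constant multiple of $\tau(Q)$. Then $w_Q=hF$ satisfies
\begin{equation}\label{eq:witness}
R_\phi(w_Q,Q)+\frac\lambda2\|w_Q\|_{\sH}^2\leq\phi(0)-\tau(Q)^2/C .
\end{equation}
Since $Q$ is a product channel, $Qw_Q$ has degree at most $d$ and size at most $B=Cs^d$ on $\cX^s$. For every $Q$, it is thus bounded by $B$ and lies in the ball of radius $\rho=B(s|\cX|)^{d/2}$ in the RKHS of $\kappa_d$ on $\cX^s$. By convexity and \eqref{eq:quad}, $\phi$ is $CB$-Lipschitz on $[-B,B]$.

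We use the following standard Rademacher bound \cite{BM}. Suppose that a class of functions is bounded by $B$ and lies in an RKHS ball of radius $\rho$, with $\kappa(x,x)\leq1$. Let $\psi$ be $\Lambda$-Lipschitz on $[-B,B]$. With probability at least $1-\beta$, the mean of $\psi\circ f$ over $m$ i.i.d.\ samples exceeds its expectation by at most $C\Lambda(\rho+B\sqrt{\log(1/\beta)})/\sqrt m$, for all $f$ in the class.

Apply this bound for each value of $G$, with $\beta/2$ in place of $\beta$. With probability at least $1-\beta$, the empirical risk of $w_Q$ exceeds its population risk by at most $C\xi_n$ for all $Q$. Then \eqref{eq:constraint} and \eqref{eq:witness} give $\tau(Q)^2\leq C(\phi(0)-\theta+\xi_n)$.

For the last claim, note that $p_{G\mid Z}(g\mid z)/p_G(g)=p_{Z\mid G}(z\mid g)/p_Z(z)$. The total variation distance between $p_{Z\mid G=g}$ and $p_Z$ is $\tau_g=p_G(-g)\tau(Q)$. Given $G=g$, the ratio exceeds $e^\epsilon$ with probability at most $\tau_g/(1-e^{-\epsilon})$, and is below $e^{-\epsilon}$ with probability at most $\tau_g/(e^\epsilon-1)$. These bounds add up to $\tau_g\coth(\epsilon/2)$. Since $\sum_gp_G(g)\tau_g\leq\tau(Q)/2$, the proof is complete.

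\section{Proof of Theorem~\ref{thm:kernel}}\label{app:kernel}

By Theorem~\ref{thm:degree}, the class contains a base network on $L$ bits with $\Delta_{d-1}\leq\alpha/2$ and $R^*\leq\alpha$. Every bit string has probability at least some $\pi>0$ under both values of $G$. Let $s_0=2\max\{L,d\}$.

Choose distinct sensors $t_1,\ldots,t_L$ uniformly at random. For each of them, independently split $\cZ$ at random into parts of sizes $\lfloor q/2\rfloor$ and $\lceil q/2\rceil$. Sensor $t_l$ observes a uniform symbol from the part selected by the $l$th base bit. All other sensors observe independent uniform symbols. Every outcome of these choices gives a network in the class with $R^*\leq\alpha$.

Let $U$ be uniform on $\cZ^s$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(U)$. Let $\chi_l$ be the $l$th bit, centered and normalized under $U$, so that $|\chi_l|\leq\sqrt2$. Put $\chi_S=\prod_{l\in S}\chi_l$. Given the bits, $Z$ has the same law under $U$ as under either value of $G$. The conditional mean of a detector $w$ given the bits is therefore
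\[
\bar w=\sum_{S\subset[L]}\langle w,\chi_S\rangle\chi_S .
\]
By Jensen's inequality, the risk of $w$ is at least the risk of $\bar w$ in the base network.

It suffices to consider $w\in\sH$ whose regularized risk is at most $\phi(0)$. For such $w$, the inequality $\phi(u)+\phi(-u)\geq a|u|$ gives $|\bar w|\leq2\phi(0)/(a\pi)$. The loss is Lipschitz on bounded intervals. Hence there is $\zeta>0$, independent of $s$ and $q$, such that if
\begin{equation}\label{eq:high}
\sum_{|S|\geq d}\langle w,\chi_S\rangle^2\leq\zeta,
\end{equation}
then deleting the terms with $|S|\geq d$ changes the risk of $\bar w$ by at most $\alpha/2$. What remains has degree less than $d$, and so has risk at least $\phi(0)-\alpha/2$. Thus \eqref{eq:fail} follows if one outcome of the random choices satisfies \eqref{eq:high} for all these $w$.

Let $V_j$ be the span of the products of mean-zero functions of $j$ distinct coordinates, and let $\Pi_j$ be the orthogonal projection onto $V_j$. These spaces are mutually orthogonal and have dimensions $r_j=\binom sj(q-1)^j$. For $d\leq j\leq L$, we have $r_j\geq r_d\geq(sq/(2d))^d$.

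On a single coordinate, average the projection onto $\chi_l$ over the random split. The result commutes with permutations of $\cZ$, annihilates constants, and has trace one. It is therefore $1/(q-1)$ times the projection onto mean-zero functions. Averaging also over the chosen sensors gives
\[
\E\langle f,\chi_S\rangle^2=\frac{\|\Pi_{|S|}f\|_{L^2(U)}^2}{r_{|S|}}\quad\text{for every }f .
\]
Consequently, for any basis $(e_m)$ of $\sH$, some outcome satisfies
\begin{equation}\label{eq:average}
\sum_{|S|\geq d}\sum_m\langle e_m,\chi_S\rangle^2\leq\frac{2^L}{r_d}\sum_m\|e_m\|_{L^2(U)}^2 .
\end{equation}

Under condition (a), take an orthonormal basis of the RKHS. Then $\sum_me_m(z)^2=\kappa(z,z)\leq1$, and $\|w\|_{\sH}^2\leq2\phi(0)/\lambda$. By the Cauchy--Schwarz inequality and \eqref{eq:average}, the left side of \eqref{eq:high} is at most $2^{L+1}\phi(0)/(\lambda r_d)$. This is at most $\zeta$ if $c$ is small.

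Under condition (b), take a basis that is orthonormal in $L^2(U)$. Both conditional laws of $Z$ dominate $\pi U$, and $\phi(u)+\phi(-u)\geq u^2$. Hence $\|w\|_{L^2(U)}^2\leq2\phi(0)/\pi$. The left side of \eqref{eq:high} is at most $2^{L+1}\phi(0)\dim\sH/(\pi r_d)$, which is again at most $\zeta$ if $c$ is small.

Under condition (c), $\kappa$ is a linear combination of kernels $\prod_t(1+b\,\mathbf 1_{\{z^t=\tilde z^t\}})$ with $b>0$, by the invertibility of a Vandermonde matrix. Each of these kernels acts as a scalar on every $V_j$. Thus $\sH$ is a direct sum of some of the $V_j$. Since $\dim\sH<r_d$, it contains no $V_j$ with $d\leq j\leq L$, and the left side of \eqref{eq:high} is zero.

This proves \eqref{eq:fail}. Finally, fix $\eta>0$. With probability tending to one, both empirical conditional distributions dominate $1-\eta$ times the true ones. Since $\phi\geq0$, the left side of \eqref{eq:constraint} is then at least $(1-\eta)(\phi(0)-\alpha)$. Taking $\eta$ small completes the proof.

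\end{document}
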